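# Can any Chebyshev system overfit much less than polynomials?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Polynomials are the textbook example of overfitting. Segert [Seg24] made this quantitative. He showed that the variance of the Lagrange interpolant grows at least exponentially for evenly spaced nodes, and also, on average, for random nodes with any sufficiently regular density other than the arcsine. This leaves two questions. How bad is the favourable arcsine case? And are polynomials to blame at all, or would a better basis remove the problem?

We answer both for independent nodes from an atomless distribution. Call a $p$-dimensional space of functions on an interval a *Chebyshev model* if its members change sign at most $p-1$ times. Every space of continuous functions that can interpolate at all sets of $p$ distinct nodes is of this kind. Examples of Chebyshev models are algebraic and trigonometric polynomials, sums of real exponentials, rational functions with fixed poles, Gaussian bumps with fixed centres and a common width, and splines with fixed knots. For $n$ nodes, put $k=|p-n|$ and

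$$\Psi(n,k)=\frac nk\log\Big(1+\frac k{\sqrt n}\Big),\qquad \Psi(n,0)=\sqrt n .$$

Our main result is that, when $k$ is at most a small fixed multiple of $n$, **every Chebyshev model, under every atomless node distribution, typically has variance at least $e^{c\Psi(n,k)}$**. No smoothness is assumed, and the model may be tailored to $n$ and to the distribution. We then show that **polynomials at arcsine nodes typically have variance at most $e^{C\Psi(n,k)}$**. This determines the lowest possible double descent peak of a Chebyshev model, up to a constant in the exponent. In particular, its height at $p=n$ is $e^{\Theta(\sqrt n)}$.

Finally we treat arbitrary linear models on an interval at $p=n$. **If $r$ additional sign changes are allowed, the logarithm of the variance is still typically at least of order $\sqrt{n/(r+1)}$**, provided $r=o(n/\log^2n)$. This is sharp up to a factor $\log^2 n$.

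The closest earlier result is due to Tucci and Whiting [TW12]. They obtained an $e^{-c\sqrt n}$ bound on the least singular value of a square Vandermonde matrix with uniform random nodes on the circle. Their proof, like Segert's, uses the product formulas special to polynomials. The estimates for deterministic nodes in [BG21, SU26, WW26] likewise concern particular bases. Lower bounds valid for general features [MVSS20, Mou22, GB22] are only polynomial, such as Mourtada's $p/(n-p+1)$ for the expected variance. Gaussian features show that they must be. To our knowledge, no superpolynomial bound was known under a sign-change hypothesis alone.

## 2 Analysis of Chebyshev models

Let $\mu$ be an atomless probability measure on an interval. A *model* is a $p$-dimensional space $H$ of real Borel functions on which $\|f\|=(\int f^2d\mu)^{1/2}$ is a finite norm. Let $\phi(x)\in\mathbb R^p$ list an orthonormal basis, and put $K(x)=|\phi(x)|^2$, so that $\int K\,d\mu=p$.

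We observe a function with independent $N(0,1)$ noise at nodes $X=(x_1,\dots,x_n)$, $n\ge2$, drawn independently from $\mu$. Let $\Phi_X$ be the matrix with rows $\phi(x_i)$. In terms of its singular values, the **variance** is

$$V=V(X)=\sum_{j=1}^{\min(n,p)}\sigma_j(\Phi_X)^{-2}\in(0,\infty].$$

For $n\ge p$ this is $\int \operatorname{Var}\hat f(x)\,d\mu(x)$ for least squares, given the nodes. For $n\le p$ it is the same quantity for the interpolant of least norm. Any other interpolant in $H$ adds an orthogonal component, so no interpolating estimator has smaller variance (cf. [MVSS20]). Adding nodes increases $V$ as long as their number is at most $p$, and decreases it afterwards.

Segert integrates against Lebesgue measure on $[0,1]$ instead of $\mu$. For Lagrange interpolation that integral is at least $V/n^2$, and for arcsine nodes it is at most $\pi V/2$, so our conclusions apply to it too. He also averages over the nodes. That average is infinite for every $\mu$, because $\mathbb E|x_1-x_2|^{-2}=\infty$ (cf. [TW12, Theorem 3]). We therefore study the distribution of $V$.

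**Definition 2.0.1.** *A function has at least $l$ **sign changes** if it takes nonzero values of alternating sign at some points $z_0<\dots<z_l$. A $p$-dimensional model has **excess** at most $r$ if its members have at most $p-1+r$ sign changes. A **Chebyshev model** (or weak Chebyshev space) is a model of excess $0$.*

Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 2.1.** *Let $\mu$ be atomless, let $H$ be a Chebyshev model of dimension $p$, and put $k=|p-n|$. For all $t\ge C\log n$,*

$$\mathbb P(V\le e^t)\le 7\exp\Big(-c\,\frac n{t^2}\,e^{-Ckt/n}\Big).\tag{1}$$

**Corollary 2.1.** *There is an absolute $\varepsilon_0>0$ with the following property. For every $\eta>0$ there are $\delta>0$ and $n_0$ such that, for $n\ge n_0$ and $k\le\varepsilon_0n$, every Chebyshev model and atomless $\mu$ satisfy $\mathbb P(\log V\ge\delta\Psi(n,k))\ge1-\eta$.*

*Proof.* Put $\kappa=k/\sqrt n$ and $t=\delta\Psi$, with $\delta\le\delta_0:=1/(2C)$. Since $\log(1+\kappa)\le\kappa/\sqrt{1+\kappa}$,

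$$nt^{-2}e^{-Ckt/n}\ge\delta^{-2}\sqrt{1+\kappa}.$$

If $k\le n^{3/4}$, then $\Psi\ge n^{1/4}$ for large $n$, and we apply (1) with $\delta$ small in terms of $\eta$. If $n^{3/4}\le k\le\varepsilon_0n$, then $\Psi\ge(\log n)/(4\varepsilon_0)$. For small $\varepsilon_0$ we may apply (1) with $\delta_0$, and the bound tends to zero because $\kappa\ge n^{1/4}$. □

The proof of the theorem has two parts. First, a Chebyshev model with $d$ spare dimensions can stably absorb $s$ extra nodes in only $O(d/s)$ disjoint places. This plays the role of the eigenvalue count in Landau's density theorem [Lan67], but it has to come from positivity rather than Fourier analysis. Second, a sample with $s$ extra nodes in a random place is hard to distinguish from an ordinary sample.

The Plücker coordinates $\Delta(S)$ of a subspace $W\subset\mathbb R^N$ are the maximal minors of a basis matrix, with the rows $S$ in increasing order. Call $W$ *admissible* if they all have the same weak sign after some coordinates of $\mathbb R^N$ are multiplied by $-1$.

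**Lemma 2.1.** *Admissibility is preserved by taking the orthogonal complement, by forgetting a coordinate, and by passing to the vectors that vanish at a coordinate and then forgetting it. The restriction of a Chebyshev model to a finite set is admissible.*

*Proof.* The coordinate of $W^\perp$ at $S^c$ is proportional to $(-1)^{\sum_{j\in S}j}\Delta(S)$. Imposing a zero at $i$ gives coordinates proportional to $(-1)^{\#\{j\in S:\,j<i\}}\Delta(S\cup\{i\})$, unless $W$ already vanishes there, in which case nothing changes. These signs are products of coordinate signs. Forgetting a coordinate of $W$ amounts to imposing a zero on $W^\perp$.

A theorem of Gantmacher and Krein [Kar17, Theorem 1.1] states that a $d$-dimensional subspace has Plücker coordinates of one weak sign if and only if its vectors have at most $d-1$ sign changes. Enlarge the finite set until restriction is injective on $H$, apply this theorem, and forget the added points. □

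For $a_1<a_2<a_3<a_4$ outside $S$, write $\Delta_{ij}=\Delta(S\cup\{a_i,a_j\})$. The three-term Plücker relation is

$$\Delta_{13}\Delta_{24}=\Delta_{12}\Delta_{34}+\Delta_{14}\Delta_{23}.\tag{2}$$

It depends only on the cyclic order of the four points.

**Lemma 2.2.** *If positive numbers $\Delta(T)$, indexed by the $q$-subsets of $\mathbb Z/2q\mathbb Z$, satisfy (2), then $\max\Delta/\min\Delta\ge2^{\lfloor q^2/4\rfloor/2}$.*

*Proof.* For $0\le i,j\le q$ let

$$T(i,j)=\{0,\dots,i-1\}\cup\{i+j,\dots,q+j-1\},$$

and let $g(i,j)$ be the average of $\log_2\Delta$ over the $2q$ rotations of this set. For $0<i,j<q$, apply (2) to the points $0,i,i+j,q+j$, with $S=T(i,j)\setminus\{0,i+j\}$. The sets on the left are $T(i,j)$ and $T(i,j)+1$. Those on the right are $T(i+1,j)$, $T(i-1,j)+1$, $T(i,j+1)$ and $T(i,j-1)+1$. The arithmetic-geometric mean inequality, averaged over rotations, gives

$$g(i+1,j)+g(i-1,j)+g(i,j+1)+g(i,j-1)-4g(i,j)\le-2 .$$

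The function $u(i,j)=\frac12[i(q-i)+j(q-j)]$ satisfies this with equality. So $g-u$ is superharmonic and attains its minimum on the boundary of the square. There $u\le\lfloor q^2/4\rfloor/2$, whereas $u=\lfloor q^2/4\rfloor$ at $i=j=\lfloor q/2\rfloor$. □

The next lemma is the heart of the argument. We write $A<B$ if every element of $A$ precedes every element of $B$.

**Lemma 2.3.** *Let $W\subset\mathbb R^N$ be admissible of dimension at most $d$, with orthogonal projection $\Pi$. Let $s$ be a positive multiple of $9$, and let $A_1<\dots<A_m$ be sets of $s$ coordinates. For all but at most $27d/s$ indices $i$, there is a unit vector $y$ supported on $A_i$ with*

$$|\Pi y|^2\le 9d\,e^{-s/1000}.$$

*Proof.* The claim is trivial if $\dim W<s$, so we may assume $\dim W=d\ge s$. Write $s=9q$. We may also assume that all Plücker coordinates are strictly positive. To see this, fix the signs, multiply $W$ by the strictly totally positive matrix $(\rho^{(i-j)^2})$, and let $\rho\downarrow0$. Failure of the conclusion is an open condition.

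Choose $Y$ maximizing $\Delta$, and take the basis matrix $M$ whose rows in $Y$ form the identity. Index its columns by $Y$, and write $[A|S]=|\det M[A,S]|$. Every minor of $M$ is zero or, up to sign, a Plücker coordinate. Hence $[A|S]\le1$. If $A\cap S=\emptyset$ and $[A|S]\neq0$, then $A\cap Y=\emptyset$ and $[A|S]=\Delta((Y\setminus S)\cup A)$. Laplace expansion gives:

(L) If $|A|=|S|\le s$, then for every $S'\subset S$ there is $A'\subset A$ with $[A'|S']\ge2^{-s}[A|S]$. The same holds with rows and columns exchanged.

Define $\delta$ by $\delta^2=2^{3s-\lfloor q^2/4\rfloor/2}$. Call $i$ *heavy* if $[A_i|S_i]>\delta$ for some $S_i\subset Y$, which we then fix. Since $M^TM\succeq I$, we have $\Pi\preceq MM^T$. If $i$ is not heavy, Cauchy–Binet gives $\det\Pi[A_i,A_i]\le d^s\delta^2$. The least eigenvalue of this block is then at most $d\delta^{2/s}\le9de^{-s/1000}$. It remains to count the heavy indices.

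*Step 1: there are no heavy $i<j$ and $q$-sets $E\subset S_i$, $F\subset S_j$ with $A_i<A_j<E<F$.*

Suppose there are. By (L), choose $B\subset A_j$ with $[B|F]>2^{-s}\delta$. Take any $I\subset B$ and $J\subset E$ of equal size $l$. By (L) again, there are $A'\subset A_i$ and $F'\subset F$ with

$$[A'|J]>2^{-s}\delta,\qquad [I|F']>2^{-2s}\delta .$$

We use the known uncrossing inequality (see [Ska04])

$$[I|J]\,[A'|F']\ge[A'|J]\,[I|F'].\tag{3}$$

To verify it, start from $(Y\setminus F')\cup A'$. Replace the first $\alpha$ elements of $A'$ by the first $\alpha$ of $I$, and the first $\beta$ of $J$ by the first $\beta$ of $F'$. Let $g(\alpha,\beta)$ be $\log\Delta$ of the resulting set. Since $A'<I<J<F'$, relation (2) gives

$$g(\alpha,\beta)+g(\alpha+1,\beta+1)\ge g(\alpha,\beta+1)+g(\alpha+1,\beta).$$

Summing over $0\le\alpha,\beta<l$ yields (3).

It follows that $2^{-3s}\delta^2<[I|J]\le1$ for all such $I$ and $J$. These are the numbers $\Delta((Y\setminus E)\cup T)$, as $T$ ranges over all $q$-subsets of $B\cup E$. By the choice of $\delta$, this contradicts Lemma 2.2.

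*Step 2: counting.* Consider the heavy $i$ for which the part $R_i$ of $S_i$ to the right of $A_i$ has more than $4q$ elements. Divide $Y$ into $\lceil d/q\rceil$ cells of at most $q$ consecutive elements. We process these indices from right to left and merge cells as we go. We maintain the condition that each cell contains at most $q$ points of every unprocessed $R_i$.

To process $j$, let $F$ be the last $q$ points of $R_j$. The other points of $R_j$ number more than $3q$, so they meet at least four cells. At least two cells lie strictly between the first and last of these, and all such cells lie between $A_j$ and $F$. By Step 1, their union contains fewer than $q$ points of each unprocessed $R_i$ with $i<j$. Merge them.

Each step lowers the number of cells, so there are at most $d/q$ such indices. By symmetry, at most $d/q$ heavy indices have more than $4q$ points of $S_i$ to the left of $A_i$. Every remaining heavy index has at least $q$ points of $Y$ in $[\min A_i,\max A_i]$, and these intervals are disjoint. The total is at most $3d/q=27d/s$. □

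*Proof.* (of Theorem 2.1)

Let $s$ be the least multiple of $9$ with $s\ge2000t$, and put

$$j=\lceil n/s^2\rceil,\qquad d=k+js,\qquad m=\lceil216d/s\rceil .$$

The bound (1) is trivial unless $t^2\le cn$ and $k\le n/C^2$. Taking $c$ small and $C$ large, we may therefore assume that $n$ is large and that

$$t\ge6\log n,\qquad s^2\le n,\qquad d\le n/10^4,\qquad ms\le217d\le n/32 .$$

Divide the interval into consecutive blocks $I_1,\dots,I_m$ of $\mu$-measure $1/m$. Call a node set *good* if $V\le e^t$. Let $\pi_N$ be the probability that $N$ independent nodes are good, and let $N_i$ be the number of them in $I_i$. All sample sizes below lie in $[n/2,2n]$. Put $\tau=9de^{-s/1000}$, and write $(a)_s$ for the falling factorial.

*Case $p\ge n$: planting a cluster.* Let $N\in\{n,n-s,\dots,n-(j-1)s\}$. Draw $N-s$ nodes $X$. For each $i$, draw a set $A_i$ of $s$ independent points from $\mu$ conditioned on $I_i$. Pick a uniform index $\iota$ and form $X\cup A_\iota$, in random order. Its density relative to $N$ independent nodes is

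$$R=\frac1m\sum_{i=1}^m w(N_i),\qquad\text{where } w(\nu)=m^s\frac{(\nu)_s}{(N)_s}.$$

If $X\cup A_\iota$ is good, then so is $X$. Fix a good $X$. The space $H_X$ of functions in $H$ vanishing on $X$ has dimension $p-N+s\le d$. Let $Z=\bigcup_iA_i$, and let $\mathcal E:H_X\to\mathbb R^Z$ be evaluation. Its range is admissible by Lemma 2.1. If $\Pi$ projects onto that range, then

$$\mathcal E\mathcal E^*\preceq\Big(\sum_{z\in Z}K(z)\Big)\Pi .$$

The sum has mean $smp$, so it is at most $8smp$ with probability at least $7/8$. Also with probability at least $7/8$, Lemma 2.3 supplies a unit vector $y$ on $A_\iota$ with $|\Pi y|^2\le\tau$. If both events occur, every $f\in H_X$ that equals $y$ on $A_\iota$ satisfies

$$1=\langle f,\mathcal E^*y\rangle^2\le8smp\,\tau\|f\|^2 .$$

Then $V(X\cup A_\iota)\ge(8smp\tau)^{-1}>e^t$. We conclude that

$$\mathbb E[R\,\mathbf 1_{\rm good}]\le\tfrac14\pi_{N-s}.\tag{4}$$

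Here $\mathbb Ew(N_1)=1$. If $J$ is the size of the intersection of two independent uniform $s$-subsets of $\{1,\dots,N\}$, then

$$\mathbb Ew(N_1)^2=\mathbb E\,m^J=\sum_l(m-1)^l\binom sl\frac{(s)_l}{(N)_l}\le e^{ms^2/N}.$$

*Case $p<n$: removing a cluster.* Let $N\in\{n,n+s,\dots,n+(j-1)s\}$. Draw $N+s$ nodes $X$. In each block with at least $s$ nodes, choose a uniform $s$-subset $A_i$. Pick $\iota$ uniformly from $\{1,\dots,m\}$ and output $X\setminus A_\iota$, or nothing if $A_\iota$ is undefined. The output has sub-probability density $R=\frac1m\sum_iw(N_i)$, where now

$$w(\nu)=w_s(\nu)=\frac{\mathbb P(\mathrm{Bin}(N+s,1/m)=\nu+s)}{\mathbb P(\mathrm{Bin}(N,1/m)=\nu)}=m^{-s}\frac{(N+s)_s}{(\nu+s)_s}.$$

Again the output can be good only if $X$ is. For good $X$, apply Lemma 2.3 to the orthogonal complement of $H|_X$, which has dimension $N+s-p\le d$. For all but $m/8$ of the sets $A_i$, we get a unit vector $y$ on $A_i$ with $|\Pi y|^2\le\tau$. Write $y-\Pi y=f|_X$ with $f\in H$. Then

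$$\sum_{x\in X\setminus A_i}f(x)^2\le\tau,\qquad \frac12\le\sum_{x\in A_i}f(x)^2\le\|f\|^2\sum_{x\in A_i}K(x).$$

If $K\le pn^2$ on $A_i$, this gives $V(X\setminus A_i)\ge(2spn^2\tau)^{-1}>e^t$. The probability that at least $m/8$ nodes have $K>pn^2$ is at most $(2/n)^{m/8}\le e^{-m}$. Therefore

$$\mathbb E[R\,\mathbf 1_{\rm good}]\le\tfrac14\pi_{N+s}+e^{-m}.\tag{5}$$

To bound the moments of $w$, put $L=N/m\ge16s$. Chernoff's bound gives

$$\mathbb Ew(N_1)=\mathbb P(\mathrm{Bin}(N+s,1/m)\ge s)\ge1-e^{-L/8}\ge\tfrac34 .$$

Moreover $w_s(\nu)^2\le w_{2s}(\nu)\prod_{l=1}^s(1+\frac s{\nu+l})$. So, with $B\sim\mathrm{Bin}(N+2s,1/m)$,

$$\mathbb Ew(N_1)^2\le\mathbb E\Big[\prod_{l=1}^s\Big(1+\frac s{B-2s+l}\Big);\,B\ge2s\Big]\le e^{4s^2/L}+4^se^{-L/8}\le 2e^{4s^2/L}.$$

Here we split according to whether $B\ge L/2$, and used that the product is always at most $\binom{2s}s$.

*Conclusion.* In both cases $w$ is nonnegative and monotone, with mean at least $3/4$ and second moment at most $Q=2e^{8ms^2/n}$. Multinomial counts are negatively associated [JP83]. Hence, for $\lambda>0$,

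$$\mathbb Ee^{-\lambda mR}\le\prod_i\mathbb Ee^{-\lambda w(N_i)}\le e^{m(-3\lambda/4+\lambda^2Q/2)}.$$

Taking $\lambda=1/(4Q)$ gives $\mathbb P(R<1/2)\le\beta:=e^{-m/(32Q)}$. Now (4) or (5) gives

$$\pi_N\le\beta+2\mathbb E[R\,\mathbf 1_{\rm good}]\le\beta+2e^{-m}+\tfrac12\pi_{N\mp s}.$$

After $j$ steps, $\pi_n\le2\beta+4e^{-m}+2^{-j}$. Since $m\ge j\ge n/s^2$ and $ms^2/n\le217(ks/n+2)$, this proves (1). □

## 3 The arcsine distribution

The case left open in [Seg24] attains the universal bound, on both sides of the threshold.

**Theorem 3.1.** *Let $H$ be the polynomials of degree less than $p$, let $\mu$ be the arcsine distribution on $[-1,1]$, and suppose $k=|p-n|\le n/2$. For all $u\ge1$,*

$$\mathbb P\big(\log V>Cu^2\,\Psi(n,k)\big)\le e^{-u}.$$

Write $x_i=\cos\theta_i$, with $\theta_i$ uniform on $[0,\pi]$. Let $\ell_i$ be the Lagrange basis polynomials of degree $n-1$. Put $\omega(\delta)=\sqrt{n\delta\log(10/\delta)}$, which is increasing on $(0,\pi]$. Let $\mathcal G$ be the set of angles of the $2n$-point Gauss–Chebyshev rule, so that $\|f\|^2$ is the average of $f(\cos\theta)^2$ over $\mathcal G$ for every $f\in H$.

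**Lemma 3.1.** *With probability at least $1-e^{-u}$, for all $i$ and all $\theta\in\mathcal G$,*

$$\log|\ell_i(\cos\theta)|\le Cu\big(\omega(|\theta-\theta_i|)+\log n\big).$$

*Proof.* Define

$$\lambda_j(\theta)=\log|2(\cos\theta-\cos\theta_j)|=\log\Big|2\sin\frac{\theta-\theta_j}2\Big|+\log\Big|2\sin\frac{\theta+\theta_j}2\Big|.$$

Put $U=\sum_j\lambda_j$ and $U_i=U-\lambda_i$. Then $\log|\ell_i(\cos\theta)|=U_i(\theta)-U_i(\theta_i)$.

Each $\lambda_j(\theta)$ has mean zero, and $\mathbb P(|\lambda_j(\theta)|>y)\le Ce^{-y/2}$. If $|\theta-\theta'|=\delta$, each sine changes by at most $\delta/2$. Consequently

$$\mathbb P(|\lambda_j(\theta)-\lambda_j(\theta')|>y)\le\frac{C\delta}{e^{y/2}-1}.$$

The $l$-th absolute moment of this difference is thus at most $C\delta\,2^ll!$ for $l\ge2$. Bernstein's inequality gives

$$\mathbb P\big(|U(\theta)-U(\theta')|>C(\sqrt{n\delta y}+y)\big)\le2e^{-y}.\tag{6}$$

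The same holds for $U_i$, conditionally on $\theta_i$.

Let $\mathcal D_l=\pi2^{-l}\mathbb Z\cap[0,\pi]$, and let $l_*$ be least with $2^{l_*}\ge\sqrt n$. Apply (6) with $y=u+2l+3$ to neighbours in $\mathcal D_l$, for each $l\le l_*$. At these scales $l+1\le Cn2^{-l}$. So, outside an event of probability $e^{-u}/2$, all these increments are at most $Cu\sqrt{n2^{-l}(l+1)}$. Summing along dyadic decompositions gives

$$|U(\theta)-U(\theta')|\le Cu\,\omega(|\theta-\theta'|)\qquad(\theta,\theta'\in\mathcal D_{l_*}).\tag{7}$$

Next take a union bound with $y=u+C\log n$. Outside another event of probability $e^{-u}/2$, for every $i$ we have $|\lambda_i|\le Cu\log n$ on $\mathcal D_{l_*}$, and

$$|U_i(\theta)-U_i(\theta')|\le Cu\big(\sqrt{n|\theta-\theta'|\log n}+\log n\big)\tag{8}$$

for all $\theta,\theta'\in\mathcal G\cup\mathcal D_{l_*}\cup\{\theta_i\}$.

At distances $\delta\le\pi/\sqrt n$ we have $\log n\le2\log(10/\delta)$, so (8) is the required bound. At larger distances, use (8) to move $\theta$ and $\theta_i$ to their nearest points of $\mathcal D_{l_*}$. Between those points, use (7) and the bound on $\lambda_i$. □

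*Proof.* (of Theorem 3.1)

We spend the $k$ spare degrees on a fast decreasing polynomial, a classical device (see [IT90]). Let

$$F(y)=\prod_{l\ge1}\Big(\frac{\sin a_ly}{a_ly}\Big)^2,$$

with $a_l$ proportional to $l^{-4/3}$ and $2\sum a_l=1$. Then $F(0)=1$ and $0\le F(y)\le Ce^{-c|y|^{3/4}}$. The Fourier transform of $F$ vanishes outside $(-1,1)$. For an integer $D\ge0$, the sum $P(\theta)=\sum_{v\in\mathbb Z}F((D+1)(\theta+2\pi v))$ is therefore an even trigonometric polynomial of degree at most $D$, with $P(0)\ge1$.

Take $T=\lceil u^2\Psi\rceil$, $D=\lfloor k/T\rfloor$ and $E=1+k/T$. For $\theta'\in[0,\pi]$ define

$$Q_{\theta'}(\cos\theta)=\left(\frac{P(\theta-\theta')+P(\theta+\theta')}{P(0)+P(2\theta')}\right)^T .$$

This is a polynomial of degree at most $k$, equal to $1$ at $\cos\theta'$. With $z=E|\theta-\theta'|$, it satisfies

$$\log|Q_{\theta'}(\cos\theta)|\le CT-cTz^{3/4}.$$

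Considering $k\le\sqrt n$ and $k\ge\sqrt n$ separately shows that $n\log(2+2k/\Psi)\le C\Psi(\Psi+k)$. Hence

$$u^2\omega(z/E)^2\le Cu^2\,\frac nE\log(2E)\,(1+z)\le CT^2(1+z).$$

Also $\Psi\ge c\log n$ for $k\le n/2$, and $C\sqrt{1+z}-cz^{3/4}$ is bounded above. So on the event of Lemma 3.1, for all $i$ and $\theta\in\mathcal G$,

$$|\ell_i(\cos\theta)\,Q_{\theta_i}(\cos\theta)|\le e^{CT},\qquad|\ell_i(\cos\theta)\,Q_\theta(x_i)|\le e^{CT}.$$

If $p\ge n$, then $\ell_iQ_{\theta_i}$ belongs to $H$ and interpolates the $i$-th unit vector. Thus $V\le\sum_i\|\ell_iQ_{\theta_i}\|^2\le ne^{2CT}$.

If $p<n$, then $fQ_\theta$ has degree less than $n$ for $f\in H$, and so

$$f(\cos\theta)=\sum_if(x_i)\,Q_\theta(x_i)\,\ell_i(\cos\theta).$$

This gives $\|f\|^2\le ne^{2CT}\sum_if(x_i)^2$, and $V\le n^2e^{2CT}$. □

## 4 Other models

To escape Theorem 2.1, a model must contain functions with more sign changes than interpolation requires. We now ask how many more, when $p=n$.

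**Theorem 4.1.** *Let $\mu$ be atomless, and let $H$ be any model of dimension $n$ and excess at most $r$. For $n$ independent nodes and all $t\ge\log n$,*

$$\mathbb P(V\le e^t)\le C\Big(\frac{(r+1)t^2}n\Big)^{1/13}.$$

The Plücker coordinates no longer have one sign. We use instead an analogue of the positive definiteness of the logarithmic kernel, which drives the argument in [Seg24]. This analogue holds for every model.

*Proof.* Let $\eta=\mathbb P(V\le e^t)$. We may assume that $n$ is large and $\eta\ge1/n$. Put $\varepsilon=e^{-20t}$ and

$$F(X)=\log\det(\Phi_X\Phi_X^T+\varepsilon I).$$

*Step 1: pair interactions are small.* Adding the node $x_1$ to the others changes this log-determinant by an amount between $\log\varepsilon$ and $\log(1+K(x_1))$. The change has mean square at most $Ct^2$. Let $F_{1j}$ be the pair components in the Hoeffding decomposition of $F$. They are orthogonal to one another and to all functions of $x_2,\dots,x_n$. By symmetry, $(n-1)\|F_{12}\|_2^2\le Ct^2$.

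Fix $Y=(x_3,\dots,x_n)$, and define

$$S=\varepsilon(\Phi_Y^T\Phi_Y+\varepsilon I)^{-1},\qquad v(x)=\frac{S^{1/2}\phi(x)}{\sqrt{\varepsilon+\phi(x)^TS\phi(x)}} .$$

By taking a Schur complement, $F(x,x',Y)$ equals $-G_Y(x,x')$ plus terms depending on at most one of $x,x'$, where

$$G_Y(x,x')=-\log\big(1-\langle v(x),v(x')\rangle^2\big)=\sum_{j\ge1}\frac{\langle v(x),v(x')\rangle^{2j}}j .$$

This kernel is positive semidefinite. Divide the interval into $m=\lceil32(r+1)/\eta\rceil$ consecutive blocks of equal measure. Let $P$ be the projection in $L^2(\mu)$ onto mean-zero functions that are constant on blocks. Then

$$\mathbb E\operatorname{Tr}(PG_Y)=-\operatorname{Tr}(PF_{12})\le\sqrt m\,\|F_{12}\|_2\le Ct\sqrt{m/n}.\tag{9}$$

For a unit vector $\xi$ and $0<\delta<1$, set

$$h(x)=\sum_{j\ge1}\delta^2(1-\delta^2)^{j-1}\langle v(x),\xi\rangle^{2j}.$$

The kernel $\langle v(x),v(x')\rangle^{2j}$ dominates $\langle v(x),\xi\rangle^{2j}\langle v(x'),\xi\rangle^{2j}$ in the semidefinite order. Moreover $\sum_jj\delta^4(1-\delta^2)^{2j-2}=(2-\delta^2)^{-2}\le1$. By Cauchy–Schwarz, $G_Y\succeq h\otimes h$, so

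$$\operatorname{Tr}(PG_Y)\ge\|Ph\|^2.\tag{10}$$

*Step 2: choosing $h$.* Call $(x,x')$ good for $Y$ if $V(x,x',Y)\le e^t$ and $K(x),K(x')\le n^3$. This event has probability at least $\eta-2n^{-2}\ge3\eta/4$. So, with probability at least $\eta/4$ over $Y$, the good pairs have measure at least $\eta/2$. Fix such a $Y$. Then $V(Y)\le e^t$, and $\ker\Phi_Y$ is a plane.

Let $\psi(x)$ be the projection of $\phi(x)$ onto this plane. For a good pair, the $2\times2$ matrix $(\psi(x),\psi(x'))$ has least singular value at least $e^{-t/2}$. Hence both points lie in

$$\Omega=\{x:\ |\psi(x)|^2\ge e^{-t},\ K(x)\le n^3\},$$

and the lines through $\psi(x)$ and $\psi(x')$ make an angle of at least $e^{-t}n^{-3}\ge e^{-4t}$.

Push $\mu|_\Omega$ forward to the circle $\mathbb R/\pi\mathbb Z$ of directions of $\psi$. Take a shortest closed arc that omits mass at most $\eta/8$, and let $\gamma$ be its length. It contains both directions of some good pair, so $\gamma\ge e^{-4t}$. Cut it into $M=\lceil384/\eta\rceil$ equal pieces. One piece has mass at least $b:=\eta/(4M)$. Let $\xi\in\ker\Phi_Y$ point to its middle, and take $\delta=\gamma/M\ge e^{-6t}$.

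Let $f=\langle\xi,\phi\rangle$, and complete it to an orthonormal basis $f,g$ of the functions in $H$ vanishing on $Y$. The matrix $S$ is the identity on $\ker\Phi_Y$ and is at most $\varepsilon e^t$ on its complement. Summing the series gives

$$h=\frac{\delta^2f^2}{\delta^2f^2+g^2+\zeta},\qquad 0<\zeta(x)\le\varepsilon\big(1+e^tK(x)\big).$$

On the part of $\Omega$ corresponding to the chosen piece, $g^2\le\delta^2f^2$ and $\zeta\le2e^{-16t}\le\delta^2f^2$. Thus $\int h\,d\mu\ge b/3$.

Put $u_\pm=g\pm\tan(\gamma/4)f$. By minimality of $\gamma$, the arc of length $\gamma/2$ centred at $\xi$ omits mass more than $\eta/8$. So $\mu(u_+u_->0)>\eta/8$. Wherever $u_+u_-\ge0$, we have $h\le16/M^2\le b/6$.

*Step 3: using the excess.* Let $\sigma(x)=(-1)^{\#\{y\in Y:\,y<x\}}$. Suppose that $u\in H$ vanishes on $Y$, and that $\sigma u$ alternates at $l+1$ points. Since $\Phi_Y$ has full row rank, a small perturbation of $u$ in $H$ alternates along these points together with $Y$. Therefore $n-2+l\le n-1+r$, that is, $l\le r+1$.

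It follows that $u_+u_-=(\sigma u_+)(\sigma u_-)$ takes both signs on at most $2r+2$ blocks. These have total measure at most $\eta/16$. So $h\le b/6$ throughout a family of blocks of total measure at least $\eta/16$. Since the mean of $h$ is at least $b/3$,

$$\|Ph\|^2\ge\frac\eta{16}\Big(\frac b6\Big)^2\ge c\eta^5 .$$

For all other $Y$ the trace in (9) is nonnegative. Combining (9) and (10) gives $c\eta^6\le Ct\sqrt{(r+1)/(\eta n)}$, which is the claim. □

The scale $\sqrt{n/(r+1)}$ is correct up to logarithms.

**Theorem 4.2.** *For all large $n$ and integers $0\le r\le n/\log^2n$, there are an atomless $\mu$ and a piecewise polynomial model of dimension $n$ and excess at most $r$ such that, with probability at least $1-C/n$,*

$$\log V\le C\sqrt{n/(r+1)}\,\log^2n .$$

*Proof.* For $r=0$ use Theorem 3.1. Otherwise put

$$m=\Big\lfloor\frac{r+1}2\Big\rfloor,\quad L=\frac nm,\quad s=\lceil3\sqrt{L\log n}\rceil,\quad b=\lfloor L\rfloor-s,\quad D=n-mb .$$

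Let $\mu$ be the average of the arcsine laws on $m$ adjacent half-open blocks. Take independent standard Gaussian vectors $g_{il}\in\mathbb R^D$, and put $\kappa=n^{-8}$. Let $H$ consist of the functions given on block $i$ by

$$\sum_{0\le l<b}a_{il}T_l+\sum_{0\le l<3s}\kappa^l\langle g_{il},y\rangle\,T_{b+l}.$$

Here the $T_l$ are the Chebyshev polynomials of that block, the $a_{il}$ are free, and $y\in\mathbb R^D$ is shared by all blocks. Almost surely $\dim H=n$.

We use the following bound of Chen and Dongarra [HMT11, Proposition A.3]. For an $a\times D$ standard Gaussian matrix with $a\ge D\ge2$,

$$\mathbb P(\sigma_{\min}\le x)\le(3\sqrt a\,x)^{a-D+1}.\tag{11}$$

*The excess.* There are at most $n^m$ tuples with $0\le l_i\le3s$ and $\sum l_i=D+m$. By (11), with probability $1-O(1/n)$, for each such tuple the matrix with rows $g_{il}$, $l<l_i$, has $\sigma_{\min}\ge n^{-3}$. We may also assume that all $|g_{il}|\le n$.

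Given $|y|=1$, let $l_i$ be the first index with $|\langle g_{il},y\rangle|>n^{-4}$, or $3s$ if there is none. The singular value bound forces $\sum l_i<D+m$. We claim that there are at most $q=b+l_i$ sign changes on block $i$. If $l_i=3s$, this follows from the degree. Otherwise use the standard estimate, on $[-1,1]$,

$$\frac{|T_{q+l}^{(q)}|}{T_q^{(q)}}\le\Big(1+\frac lq\Big)\binom{2q+l-1}l\le(8n)^l .$$

It shows that the $T_q$ term dominates the $q$-th derivative, and Rolle's theorem gives the claim. Including block boundaries, the total is at most $mb+(D+m-1)+(m-1)\le n-1+r$. For $y=0$ the total is less than $mb$.

*The variance.* Let $J_i$ be Lagrange interpolation at the $N_i$ nodes of block $i$. Apply Chernoff's bound, and then Theorem 3.1 with $k=0$ and $u=2\log n$. With probability $1-O(1/n)$, every block has $b\le N_i\le b+3s$, and every $J_i$ has norm at most $\Lambda=\exp(C\sqrt L\log^2n)$ as a map from data to Chebyshev coefficients.

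To interpolate a unit data vector $z$, we solve $J_if=J_iz$ on each block. Comparing the coefficients of $T_b,\dots,T_{N_i-1}$ gives $D$ equations in total, of the form $BGy=z'$ with $|z'|\le\Lambda$. Here $G$ has rows $g_{il}$. The matrix $B$ is block diagonal, with blocks $[\,I\mid *\,]\operatorname{diag}(\kappa^l)$, because $J_i$ fixes polynomials of degree less than $N_i$. Thus $\sigma_{\min}(B)\ge\kappa^{3s}$.

As $B$ is independent of $G$, the matrix $(BB^T)^{-1/2}BG$ is square and standard Gaussian. By (11), with probability $1-O(1/n)$ we have $|y|\le n^3\kappa^{-3s}\Lambda$ for every $z$. One more application of $J_i$ determines the $a_{il}$. Altogether

$$V\le n^C\kappa^{-6s}\Lambda^4\le\exp(C\sqrt L\log^2n).$$

By Fubini's theorem, we can fix a $G$ for which the excess bound holds and this estimate fails with probability $O(1/n)$ over the nodes. □

We have not identified the best constant in the exponent of Corollary 2.1, so a Chebyshev model might still improve on arcsine polynomials by a bounded factor in $\log V$. There is also a gap of $\log^2n$ between Theorems 4.1 and 4.2.

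The results do give necessary conditions for moderate overfitting. Fix $A\ge1$, let $n$ be large, and suppose that $V\le n^A$ with probability at least $1/2$.

- For a Chebyshev model this requires $|p-n|\ge cn/A$. No choice of basis or node distribution makes the peak narrower than a fixed fraction of the sample size.
- For an arbitrary model with $p=n$ it requires $r+1\ge cn/(A\log n)^2$. The model must contain functions with almost linearly many more sign changes than interpolation calls for.
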